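# On the Monotone Kernel and Hull for Regression Under Interval Data: General Models and Sharp Gaps for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear regression with interval outcomes and quadratic loss, Schollmeyer and Augustin showed that the *Sharp Marrow Region (SMR)* and the *Sharp Collection Region (SCR)* are the monotone kernel and the monotone hull of one criterion function based mapping. We strengthen this theorem in two directions.

First, we determine kernel and hull for every regression model and every loss that vanishes exactly on the diagonal and is monotone away from it. The hull is always SCR. The kernel is given by a formula that does not involve the loss, and it can differ from SMR only if a model function touches an envelope of the model. We also give a version for coarse covariates.

Second, for linear least squares with an intercept and finite second moments, we determine how close kernel and hull can be. The volume of the hull is at least that of the smallest parallelotope around the kernel, and this bound is sharp. The infimum of the factors by which a full-dimensional kernel can be dilated to cover its hull is an eigenvalue that depends only on the design. The same eigenvalue is the growth rate of SCR under repeated estimation and prediction. Its supremum over all designs is the maximal projection constant, which is 4/3 for simple regression.

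**Keywords:** partial identification, interval data, coarse data, monotone kernel, monotone hull, generalized linear models, zonoids, projection constants.

## 1 Introduction

Many variables are recorded only as ranges, be it through bracketed survey questions, rounding or anonymization. If no assumption is made about the position of the true value within its range, a regression analysis yields a set of parameters instead of a single one. Which set is appropriate depends on how the model is understood. If the model is taken to be true, one keeps the parameters whose regression function runs between the conditional expectations of the bounds [12, 7]. If it is only an approximation, one collects the best fits to all admissible completions of the data [4, 3]. The difference matters most under misspecification [13, 11]. A related contrast between feasible parameter sets and least squares is studied in system identification [1].

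Schollmeyer and Augustin [15] (see also [16]) call the two sets SMR and SCR and trace them back to a common source. Let $E_Q$ map the data to the minimizers of the quadratic criterion function of [7]. Their main theorem [15, Proposition 5.3] states, for the simple linear model, that SMR is the greatest monotone mapping below $E_Q$ and SCR is the least monotone mapping above it. The theorem does not say for which other models this holds, and generalized linear models and coarse covariates are named in [15] as topics for further research. Nor does it say how far apart the two mappings are. We address both points.

* **General models.** Theorem 3.1 computes kernel and hull for arbitrary, possibly nonparametric, models and all losses in the sense of Definition 1. When the admissible bounds are closed under pasting, it gives a necessary and sufficient condition for the theorem of [15] to remain true. Proposition 3.2 treats coarse covariates under quadratic loss, for continuous models with unbounded range on a compact covariate space.
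* **Geometry of the pair.** For linear least squares and an atomless design of full support, Theorem 4.1 describes, up to closure, all hulls that occur with a given kernel. Theorem 4.2 gives, for every design, a volume bound that cannot be improved uniformly in the design.
* **The gap.** Again for linear least squares, Theorems 5.2, 5.3 and 5.5 identify the least possible dilation between kernel and hull, show that it is the rate at which iterated SCR-predictions widen, and determine its supremum over designs. That these predictions widen was observed in [15, Sections 5.1 and 7], without a rate.

Section 2 fixes the notation, and Sections 3 to 5 treat the three items in turn. Section 6 works through an example and Section 7 concludes.

## 2 Basic Definitions

As in [15], we work with known distributions. Let $P$ be the distribution of the covariate $X$. Functions of $x$ are identified if they agree $P$-almost everywhere, and inequalities between them are read in the same sense.

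Let $J\subseteq\mathbb R$ be an interval and $\mathcal F$ a set of measurable $J$-valued functions that is closed under minimum $\wedge$ and maximum $\vee$. Examples are the continuous functions and $L^2(P)$. We call $\mathcal F$ *closed under pasting* if $f1_S+g1_{S^c}\in\mathcal F$ for all $f,g\in\mathcal F$ and measurable $S$.

A *model* is a nonempty family $(m_\theta)_{\theta\in\Theta}$ in $\mathcal F$. The observed bounds enter through $l(x)=\mathbb E(\underline Y\mid x)$ and $u(x)=\mathbb E(\overline Y\mid x)$. So *data* are pairs $\mathcal Y=(l,u)$ in $\mathcal F$ with $l\le u$, ordered by
$$(l,u)\le(l',u')\ :\Longleftrightarrow\ l'\le l\ \text{ and }\ u\le u'.$$

**Definition 1** *A **loss** is a Borel function $\ell:J\times J\to[0,\infty]$ such that*

*(L1) $\ell(y,m)=0$ if and only if $y=m$;*

*(L2) $\ell(y',m')\le\ell(y,m)$ whenever $y\le y'\le m'\le m$ or $y\ge y'\ge m'\ge m$.*

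Neither convexity nor symmetry is required. The definition covers $|y-m|^p$ for $p>0$, bounded robust losses, and the deviances $\int_y^m (t-y)V(t)^{-1}dt$ of generalized linear models with variance function $V$.

**Definition 2** *With $R_f(\theta)=\int\ell(f,m_\theta)\,dP\in[0,\infty]$, put*
$$SMR(\mathcal Y)=\{\theta\mid l\le m_\theta\le u\},\qquad SCR(\mathcal Y)=\bigcup_{f\in\mathcal F,\ l\le f\le u}\operatorname{argmin}R_f,$$
$$Q_{\mathcal Y}(\theta)=\min_{f\in\mathcal F,\ l\le f\le u}R_f(\theta),\qquad E_Q(\mathcal Y)=\operatorname{argmin}Q_{\mathcal Y}.$$
*The **monotone kernel** and the **monotone hull** of $E_Q$ are*
$$K(E_Q)(\mathcal Y)=\bigcap_{\mathcal Z\ge\mathcal Y}E_Q(\mathcal Z),\qquad H(E_Q)(\mathcal Y)=\bigcup_{\mathcal Z\le\mathcal Y}E_Q(\mathcal Z).$$

The minimum defining $Q_{\mathcal Y}(\theta)$ is attained, even pointwise, by $f=l\vee(m_\theta\wedge u)$. By (L1), the zeros of $Q_{\mathcal Y}$ form $SMR(\mathcal Y)$. Hence
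$$SMR(\mathcal Y)\ne\emptyset\ \Longrightarrow\ E_Q(\mathcal Y)=SMR(\mathcal Y).\tag{1}$$

The loss compares regression functions. For the quadratic loss and square integrable $Y$ with regression function $f$, minimizing $R_f$ is the same as minimizing $\mathbb E(Y-m_\theta(X))^2$. The simple linear model with $\mathcal F=L^2(P)$ therefore gives the regions of [15]. Applied to single observations, the integrand of $Q$ is the projection loss of [14].

## 3 Kernel and Hull in General Models

### 3.1 Interval Outcomes

Let $\underline m$ and $\overline m$ be the essential infimum and supremum of the family $(m_\theta)$. These *envelopes* may take infinite values. Recall that each is the pointwise infimum or supremum of a countable subfamily.

**Theorem 3.1** *For every model and every loss the following holds.*

*(i) $H(E_Q)=SCR$.*

*(ii) $K(E_Q)(l,u)=\{\theta\mid l\wedge\overline m\le m_\theta\le u\vee\underline m\}$. In particular, the kernel does not depend on the loss.*

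*(iii) We have $K(E_Q)=SMR$ if*
$$P(f<m_\theta=\underline m)=P(f>m_\theta=\overline m)=0\quad\text{for all }\theta\in\Theta,\ f\in\mathcal F.\tag{2}$$
*If $\mathcal F$ is closed under pasting, (2) is also necessary.*

**Proof:** (i) Here the argument of [15] carries over. If $l\le f\le u$, then $(f,f)\le\mathcal Y$ and $E_Q(f,f)=\operatorname{argmin}R_f$. Thus $SCR\subseteq H(E_Q)$. Conversely, let $\mathcal Z\le\mathcal Y$ and $\theta\in E_Q(\mathcal Z)$, and let $f$ attain $Q_{\mathcal Z}(\theta)$. Then $l\le f\le u$, and for all $\gamma\in\Theta$
$$R_f(\theta)=Q_{\mathcal Z}(\theta)\le Q_{\mathcal Z}(\gamma)\le R_f(\gamma).$$
So $\theta\in SCR(\mathcal Y)$.

(ii) Passing to countable subfamilies shows that the condition in (ii) is equivalent to
$$l\wedge m_\gamma\le m_\theta\le u\vee m_\gamma\quad\text{for every }\gamma\in\Theta.\tag{3}$$
Let $\theta$ be in the kernel and fix $\gamma$. The data $\mathcal Z=(l\wedge m_\gamma,u\vee m_\gamma)$ satisfy $\mathcal Z\ge\mathcal Y$ and $\gamma\in SMR(\mathcal Z)$. By (1), $\theta\in E_Q(\mathcal Z)=SMR(\mathcal Z)$, which is (3).

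Now assume (3), and fix $\mathcal Z=(l',u')\ge\mathcal Y$ and $\gamma$. We compare the integrands of $Q_{\mathcal Z}(\theta)$ and $Q_{\mathcal Z}(\gamma)$. Where $m_\theta>u'$, (3) forces $m_\gamma\ge m_\theta$, so $\ell(u',m_\theta)\le\ell(u',m_\gamma)$ by (L2). Where $m_\theta<l'$, it forces $m_\gamma\le m_\theta$, so $\ell(l',m_\theta)\le\ell(l',m_\gamma)$. Elsewhere the integrand for $\theta$ is zero. Hence $Q_{\mathcal Z}(\theta)\le Q_{\mathcal Z}(\gamma)$, and $\theta$ is in the kernel.

(iii) By (ii), $SMR\subseteq K(E_Q)$. If $\theta\in K(E_Q)(l,u)$, then $m_\theta=\underline m$ on $\{m_\theta>u\}$ and $m_\theta=\overline m$ on $\{m_\theta<l\}$. Under (2) both sets are null, so $\theta\in SMR(l,u)$.

If (2) fails, let $S$ be one of the two events in (2) with positive probability, and put $g=f1_S+m_\theta1_{S^c}$. By (ii), $\theta\in K(E_Q)(g,g)$, but $\theta\notin SMR(g,g)$. ∎

The proof of (ii) compares different relaxations of a possibly refuted model. That such relaxations can contradict each other is the subject of [11].

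**Example 1** *Condition (2) holds whenever $\underline m<m_\theta<\overline m$ for all $\theta$. This is so for $m_\beta(x)=G(x^\top\beta)$, $\beta\in\mathbb R^d$, with an intercept and a strictly increasing response function $G$, as one sees by shifting the intercept. Linear, logit, probit and log-linear regression are therefore covered. So is every model that is closed under adding constants, such as additive, isotonic or convex regression.*

**Example 2** *Parameter constraints can destroy the identity. Let $m_\beta(x)=\beta_0+\beta_1x$ with $\beta\in[-1,1]^2$ and $X>0$, and let $l=u=2+x$. Then $\overline m=1+x$. The kernel is $\{(1,1)\}$ for every loss, although SMR is empty.*

### 3.2 Coarse Covariates

In this subsection $X$ is unobserved as well and takes values in a compact metric space $\mathcal X$. A datum is now the distribution of a random nonempty compact set $W\subseteq\mathcal X\times[-M,M]$, where the constant $M$ may depend on the datum. We write $W\le W'$ if there is a coupling with $W\subseteq W'$. Gluing couplings shows that this relation is transitive.

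Let $\operatorname{Sel}(W)$ be the set of distributions $F$ of pairs $(X,Y)$ that can be coupled with $W$ so that $(X,Y)\in W$. These couplings are the probability measures with a prescribed second marginal on the compact space of pairs $(w,C)$ with $w\in C$ and $C\subseteq\mathcal X\times[-M,M]$ compact. Hence $\operatorname{Sel}(W)$ is convex and weakly compact. It is nonempty because $W$ has a measurable selection. For continuous $m_\theta$,
$$R_F(\theta):=\mathbb E_F\big(\mathbb E_F(Y\mid X)-m_\theta(X)\big)^2=\sup_{g\in C(\mathcal X)}\mathbb E_F\big[2g(X)(Y-m_\theta(X))-g(X)^2\big]$$
is lower semicontinuous on $\operatorname{Sel}(W)$. So we may define $Q_W(\theta)=\min_{F\in\operatorname{Sel}(W)}R_F(\theta)$ and
$$E_Q(W)=\operatorname{argmin}Q_W,\qquad SMR(W)=\{Q_W=0\},\qquad SCR(W)=\bigcup_{F\in\operatorname{Sel}(W)}\operatorname{argmin}R_F.$$
For rectangular $W$, regions of these two types are characterized in [10] and [3], respectively. The separation step below is the one underlying those characterizations.

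**Proposition 3.2** *Let all $m_\theta$ be continuous, and let $\{m_\gamma(x_0)\mid\gamma\in\Theta\}$ be unbounded above and below for some $x_0\in\mathcal X$. Then, on the ordered set of all data $W$ as above, $K(E_Q)=SMR$ and $H(E_Q)=SCR$.*

**Proof:** Each $F\in\operatorname{Sel}(W)$ is a singleton-valued datum below $W$, and $\operatorname{Sel}$ is monotone. So the proof of Theorem 3.1(i) applies to the hull. Since SMR is monotone and below $E_Q$, we also have $SMR\subseteq K(E_Q)$.

Let $\theta\notin SMR(W)$. The functionals $g\mapsto\mathbb E_F[g(X)(Y-m_\theta(X))]$, $F\in\operatorname{Sel}(W)$, form a convex, weak-star compact subset of the dual of $C(\mathcal X)$ that does not contain $0$. By separation there is $g\in C(\mathcal X)$ such that $\psi(x,y)=g(x)(y-m_\theta(x))$ satisfies $\mathbb E_F\psi\ge1$ for all $F\in\operatorname{Sel}(W)$.

Put $c=M+\|m_\theta\|_\infty$. Choose $\gamma$ such that $y_0=m_\gamma(x_0)$ satisfies
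$$\psi(x_0,y_0)\ge0,\qquad |y_0-m_\theta(x_0)|>c^2\|g\|_\infty,$$
and let $W'=W\cup\{(x_0,y_0)\}$. The constant selection shows $\gamma\in SMR(W')$, so $E_Q(W')=SMR(W')$. It remains to show $\theta\notin SMR(W')$.

Otherwise there is a coupling with $(X,Y)\in W\cup\{(x_0,y_0)\}$ and $\mathbb E(Y\mid X)=m_\theta(X)$. Let $B$ be the event $(X,Y)\notin W$. From $\mathbb E(Y-m_\theta(X))=0$ we get $\mathbb P(B)\,|y_0-m_\theta(x_0)|\le c$. From $\mathbb E\psi(X,Y)=0$ we get $\mathbb E[\psi(X,Y)1_{B^c}]\le0$. Replacing $(X,Y)$ on $B$ by a measurable selection of $W$ gives $F\in\operatorname{Sel}(W)$ with
$$1\le\mathbb E_F\psi\le c\|g\|_\infty\mathbb P(B)<1,$$
a contradiction. ∎

## 4 Geometrical Properties of the Pair

We return to observed covariates. For the rest of the paper, the loss is quadratic, $\mathcal F=L^2(P)$ and $m_\beta(x)=x^\top\beta$ with $\beta\in\mathbb R^d$, $d\ge2$. A *design* is a distribution $P$ on $\{1\}\times\mathbb R^{d-1}$ for which $\Sigma=\mathbb E XX^\top$ is finite and invertible. It has *full support* if its support is all of $\{1\}\times\mathbb R^{d-1}$. By Theorem 3.1, kernel and hull are SMR and SCR.

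The least squares coefficient of $f$ is $b(f)=\Sigma^{-1}\mathbb E[Xf(X)]$. For $s\ge0$ in $L^2(P)$, the set $Z(s)=\{b(f)\mid |f|\le s\}$ is convex, compact and symmetric about $0$, with support function
$$h_{Z(s)}(v)=\mathbb E\big[|v^\top\Sigma^{-1}X|\,s(X)\big].\tag{4}$$
It is a zonoid, that is, a Hausdorff limit of finite sums of segments (approximate $s(X)\Sigma^{-1}X$ in $L^1$ by simple random vectors). As in [4, 15],
$$SCR(l,u)=b\Big(\frac{l+u}2\Big)+Z(r),\qquad r:=\frac{u-l}2.\tag{5}$$
By (4) and (5), SCR turns sums of data into Minkowski sums. SMR is closed, convex and contained in SCR, hence compact.

For a nonempty compact $\Gamma\subseteq\mathbb R^d$, let
$$PR(\Gamma)=\Big(\min_{\beta\in\Gamma}x^\top\beta,\ \max_{\beta\in\Gamma}x^\top\beta\Big),\qquad T(\Gamma)=SCR(PR(\Gamma)).$$
We use two facts from [15]. First, $PR(SMR(\mathcal Y))\le\mathcal Y$ if $SMR(\mathcal Y)\neq\emptyset$, as one sees from a countable dense subset of the region. Second, under full support, $SMR(PR(\Gamma))=\Gamma$ for convex $\Gamma$. Indeed, by continuity and homogeneity the defining inequalities extend to $v^\top\beta\le h_\Gamma(v)$ for all $v\in\mathbb R^d$.

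Proposition 4.3 of [15] shows that the kernel can be shrunk while the hull stays almost unchanged. The next theorem determines which pairs occur at all, up to closure.

**Theorem 4.1** *Let the design be atomless with full support, and let $\Gamma$ be nonempty, compact and convex.*

*(i) If $SMR(\mathcal Y)=\Gamma$, then $SCR(\mathcal Y)=T(\Gamma)+z+Z(s)$ for some $s\ge0$ in $L^2(P)$ and some $z\in Z(s)$.*

*(ii) For every such $s$ and every $z$ in the relative interior of $Z(s)$, there are data with $SMR(\mathcal Y)=\Gamma$ and $SCR(\mathcal Y)=T(\Gamma)+z+Z(s)$.*

*(iii) The hulls that occur with the kernel $\Gamma$ form a Hausdorff dense subset of*
$$\{T(\Gamma)+C\mid C\text{ a zonoid with }0\in C\}.$$

*(iv) Every set that occurs as a hull also occurs with the empty kernel.*

**Proof:** Write $PR(\Gamma)=(l_0,u_0)$.

(i) We have $\mathcal Y=PR(\Gamma)+(l-l_0,u-u_0)$ with $l-l_0\le0\le u-u_0$. The SCR of the second summand has the form $z+Z(s)$ and contains $b(0)=0$. By symmetry, $z\in Z(s)$.

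(ii) For $s=0$ take $\mathcal Y=PR(\Gamma)$. Otherwise let $V$ be the span of $Z(s)$, and let $\delta>0$ be such that $Z(s)$ contains the ball of radius $\delta$ about $z$ in $V$.

We first construct disjoint sets $S_+,S_-$ of arbitrarily small probability, each of which meets every nonempty open set in positive probability. Let $O_1,O_2,\dots$ be a base of nonempty open subsets of the support. As $P$ is atomless, we can choose $B_{2j-1},B_{2j}\subseteq O_j$ with $P(B_1)$ arbitrarily small and $0<P(B_{n+1})\le P(B_n)/4$. The sets $B_n\setminus\bigcup_{k>n}B_k$ are disjoint and have positive probability. Let $S_+$ and $S_-$ be their unions over odd and even $n$.

Make $S=S_+\cup S_-$ so small that $\eta:=\mathbb E[\,|\Sigma^{-1}X|\,s(X)1_S(X)]\le\delta/2$. The point $z'=z-b(s1_{S_+}-s1_{S_-})$ lies in $V$, and for unit vectors $v\in V$
$$v^\top z'\le h_{Z(s)}(v)-\delta+\eta\le h_{Z(s1_{S^c})}(v)-\delta+2\eta\le h_{Z(s1_{S^c})}(v).$$
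Since $Z(s1_{S^c})\subseteq V$, it follows that $z'\in Z(s1_{S^c})$. Hence there is $f$ with $|f|\le s$, $b(f)=z$ and $f=\pm s$ on $S_\pm$. Put
$$\mathcal Y=(l_0+f-s,\ u_0+f+s).$$
By (5) its hull is as required. From $\mathcal Y\ge PR(\Gamma)$ we get $SMR(\mathcal Y)\supseteq\Gamma$. If $\beta\notin\Gamma$, one of the open sets $\{x^\top\beta<l_0\}$ and $\{x^\top\beta>u_0\}$ is nonempty. The lower bound of $\mathcal Y$ is $l_0$ on $S_+$ and its upper bound is $u_0$ on $S_-$, so $\beta\notin SMR(\mathcal Y)$.

(iii) The inclusion is (i). For density, let $s=t1_O/P(O)$ with $t>0$ and a ball $O$ shrinking to a point $x$ of the support. Then $Z(s)$ tends to the segment with endpoints $\pm t\Sigma^{-1}x$, and such endpoints are dense in $\mathbb R^d$. By additivity, every zonoid $C_0$ centred at $0$ is a limit of sets $Z(s_n)$. If $0\in C=z+C_0$, then $z\in C_0$, so $z$ is a limit of relative interior points $z_n$ of $Z(s_n)$. Now apply (ii).

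(iv) Given the hull $z+Z(s)$, choose $g\in L^2(P)$ orthogonal to all linear functions with $\|g\|_2>\|s\|_2$. The data $(x^\top z+g-s,\ x^\top z+g+s)$ have this hull. A point $\beta$ of their kernel would give $\|g\|_2\le\|g+x^\top(z-\beta)\|_2\le\|s\|_2$. ∎

So the kernel puts no upper limit on the size of the hull, but it does impose a lower one. To measure it, consider for linearly independent $x_1,\dots,x_d$ the parallelotope
$$\Pi(x_1,\dots,x_d)=\{\beta\mid l(x_i)\le x_i^\top\beta\le u(x_i),\ i=1,\dots,d\}.$$
Let $\mu$ have density $\det(x_1,\dots,x_d)^2/(d!\det\Sigma)$ with respect to $P^{\otimes d}$. This is the probability measure of volume-rescaled sampling [9]. Finally, let $p(\Gamma)$ be the infimum of the volumes of all parallelotopes containing $\Gamma$.

**Theorem 4.2** *For every design and all data,*
$$\operatorname{vol}SCR(\mathcal Y)=\int\operatorname{vol}\Pi\,d\mu.$$
*For every compact convex $\Gamma$ with interior points, the infimum of $\operatorname{vol}SCR(\mathcal Y)$ over all designs and all data with $SMR(\mathcal Y)=\Gamma$ equals $p(\Gamma)$. It is unchanged if only designs of full support are allowed.*

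**Proof:** By Vitale's formula [17], if $\xi$ is an integrable random vector with independent copies $\xi_1,\dots,\xi_d$, the zonoid with support function $\mathbb E|v^\top\xi|$ has volume $\frac{2^d}{d!}\mathbb E|\det(\xi_1,\dots,\xi_d)|$. With $\xi=r(X)\Sigma^{-1}X$ this reads
$$\operatorname{vol}SCR(\mathcal Y)=\frac{1}{d!\det\Sigma}\,\mathbb E\Big[|\det(X_1,\dots,X_d)|\prod_{i=1}^d2r(X_i)\Big].\tag{6}$$
Since $\operatorname{vol}\Pi=\prod_i2r(x_i)/|\det(x_1,\dots,x_d)|$, the identity follows.

If $SMR(\mathcal Y)=\Gamma$, then $PR(\Gamma)\le\mathcal Y$, so $\Pi\supseteq\Gamma$ holds $\mu$-almost surely. This gives the lower bound $p(\Gamma)$.

The smallest parallelotope around $\Gamma$ with facet normals $x_1,\dots,x_d$ has volume
$$\prod_i\big(h_\Gamma(x_i)+h_\Gamma(-x_i)\big)\Big/|\det(x_1,\dots,x_d)|.\tag{7}$$
This expression is continuous and unchanged by rescaling the $x_i$. So $p(\Gamma)$ is its infimum over linearly independent $x_i$ with first coordinate $1$. Fix such points. Let $P_\varepsilon$ mix the uniform distribution on them, with weight $1-\varepsilon$, and a Gaussian design, with weight $\varepsilon\in(0,1)$. Then $P_\varepsilon$ has full support, so $\mathcal Y=PR(\Gamma)$ has kernel $\Gamma$. The expectation and the determinant in (6) are polynomials in $\varepsilon$. As $\varepsilon\to0$, (6) therefore tends to its value at $\varepsilon=0$, which is (7). ∎

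**Remark 4.1** *If the kernel is a full-dimensional ellipsoid, Hadamard's inequality applied to (7) shows that the ratio of the two volumes is at least $2^d/\kappa_d$, where $\kappa_d$ is the volume of the unit ball. This is $4/\pi$ for $d=2$ and grows faster than exponentially in $d$. A closely related volume bound for zonotopes generated by a decomposition of the identity is due to Ball [2]. The identity in Theorem 4.2 is a counterpart of the fact that, for precise data, the least squares coefficient is the $\mu$-average of the exact fits through $d$ points [9].*

## 5 A Spectral View on the Gap

Let $k(x,y)=x^\top\Sigma^{-1}y$. Integration against $k$ is the orthogonal projection $L$ of $L^2(P)$ onto the linear functions.

**Definition 3** *The **inflation constant** $\rho=\rho(P)$ of a design is the norm on $L^2(P)$ of the operator*
$$(As)(x)=\int|k(x,y)|\,s(y)\,dP(y).$$

Since $\iint k^2\,dP\,dP=d$, the operator $A$ is compact and self-adjoint, and $\rho\le\sqrt d$. For the empirical design of a sample, $\rho$ is the largest eigenvalue of the entrywise absolute value of the hat matrix. The link to the hull is that, by (4),
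$$h_{Z(s)}(x)=(As)(x).\tag{8}$$

The next lemma uses standard arguments of Perron–Frobenius type.

**Lemma 5.1** *(i) $\rho$ is an eigenvalue of $A$ with a unit eigenfunction $\varphi\ge0$, and $-\rho$ is not an eigenvalue.*

*(ii) If $P(v^\top X=0)=0$ for all $v\ne0$, then $\rho$ is simple and $\varphi>0$.*

*(iii) $\rho\ge1$, with equality if and only if the support of $P$ has exactly $d$ points.*

**Proof:** (i) By compactness, $\rho$ or $-\rho$ has a unit eigenfunction $f$. For any such $f$ we have $\rho=|\langle f,Af\rangle|\le\langle|f|,A|f|\rangle\le\rho$, so $|f|$ is an eigenfunction for $\rho$.

For $g\ge0$, $g\ne0$, we have
$$\langle g,Ag\rangle\ge\langle g,Lg\rangle=\big|\Sigma^{-1/2}\mathbb E[Xg(X)]\big|^2>0,$$
because the first coordinate of $\mathbb E[Xg(X)]$ is positive. If $Af=-\rho f$, then
$$0=\langle f,Af\rangle+\langle|f|,A|f|\rangle=2\langle f_+,Af_+\rangle+2\langle f_-,Af_-\rangle,$$
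which forces $f=0$.

(ii) Here $k\ne0$ almost everywhere. If $Af=\rho f$ and $f\neq0$, then $4\langle f_+,Af_-\rangle=\langle|f|,A|f|\rangle-\langle f,Af\rangle=0$. So $f$ has one sign, and $\rho|f|=A|f|>0$. Two such functions cannot be orthogonal.

(iii) We have $\rho\ge\langle1,A1\rangle\ge\langle1,L1\rangle=1$. If $\rho=1$, then $k\ge0$ almost everywhere. For linear $f$ this gives $|f|=|Lf|\le L|f|$. As $L$ is a contraction, $L|f|=|f|$.

By continuity, the restrictions of linear functions to the support are therefore closed under $\wedge$ and $\vee$. Let $S$ be a finite subset of the support with at least two points, and let $x\in S$. For each $y\in S\setminus\{x\}$ choose a linear $f_y$ with $f_y(x)=1$ and $f_y(y)=0$. On $S$, the function $\bigwedge_y(f_y\vee0)$ is the indicator of $x$. So all functions on $S$ are linear, and $|S|\le d$. Invertibility of $\Sigma$ requires at least $d$ support points.

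Conversely, with $d$ support points $L$ is the identity. Then $k\ge0$ on the support, $A=L$ and $\rho=1$. ∎

### 5.1 The Least Dilation from Kernel to Hull

**Theorem 5.2** *Fix any design and let $t>0$. If $SMR(\mathcal Y)$ has interior points and $SCR(\mathcal Y)$ is contained in a translate of $t\cdot SMR(\mathcal Y)$, then $t\ge\rho$. Conversely, for every $t>\rho$ there are data for which $SMR(\mathcal Y)$ has interior points and $SCR(\mathcal Y)\subseteq t\cdot SMR(\mathcal Y)$.*

**Proof:** Let $r_0(x)$ be half the length of the interval $\{x^\top\beta\mid\beta\in SMR(\mathcal Y)\}$. Then $0<r_0\le r$. By (5) and (8), the corresponding half-length for $SCR(\mathcal Y)$ is $(Ar)(x)$. The assumed inclusion gives $Ar_0\le Ar\le tr_0$, and so
$$\rho\langle\varphi,r_0\rangle=\langle\varphi,Ar_0\rangle\le t\langle\varphi,r_0\rangle.$$
Since $\langle\varphi,r_0\rangle>0$, we obtain $t\ge\rho$.

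For $t>\rho$, the series $r=\sum_{n\ge0}t^{-n}A^n1$ converges in $L^2(P)$, with $r\ge1$ and $Ar=t(r-1)\le tr$. Take $\mathcal Y=(-r,r)$. Its hull $Z(r)$ has interior points, because (4) is positive for $v\ne0$. Every $\beta\in Z(r)$ satisfies $|x^\top\beta|\le(Ar)(x)\le tr(x)$, so $t^{-1}Z(r)\subseteq SMR(\mathcal Y)$. ∎

### 5.2 Repeated Estimation and Prediction

**Theorem 5.3** *For any design and any data, let $\Gamma_0=SCR(\mathcal Y)$, with centre $\beta^*$, and let $\Gamma_{n+1}=SCR(PR(\Gamma_n))$. Then, in the Hausdorff metric,*
$$\rho^{-n}(\Gamma_n-\beta^*)\longrightarrow Z(r_\infty),$$
*where $r_\infty\ge0$ is the orthogonal projection of $r$ onto the eigenspace of $\rho$. If $l<u$ almost everywhere, the limit is not a single point.*

*If $P(v^\top X=0)=0$ for all $v\ne0$, the limit is $\langle r,\varphi\rangle Z(\varphi)$. It then has interior points unless $l=u$, and its shape does not depend on the data.*

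**Proof:** By (8), $PR(\beta^*+Z(s))=(x^\top\beta^*-As,\ x^\top\beta^*+As)$. By (5) and induction,
$$\Gamma_n=\beta^*+Z(A^nr).$$
The spectral theorem and Lemma 5.1(i) give $\rho^{-n}A^nr\to r_\infty$ in $L^2(P)$. By (4) and the Cauchy–Schwarz inequality, $s\mapsto Z(s)$ is Lipschitz from the nonnegative functions in $L^2(P)$ to the Hausdorff metric. This proves the convergence.

If $r>0$, then $\langle r,\varphi\rangle>0$. Hence $r_\infty\ne0$, and $Z(r_\infty)\ne\{0\}$ by (4). The last assertion follows from Lemma 5.1(ii) and (4). ∎

It is noted in [15] that SMR, being a right adjoint, is stable under predicting and estimating again, whereas SCR in general is not. This defect cannot be repaired by enlarging SCR.

**Corollary 5.4** *A monotone, compact-valued mapping $D\supseteq E_Q$ with $D\circ PR\circ D=D$ exists if and only if the design has exactly $d$ support points.*

**Proof:** Any such $D$ contains $H(E_Q)=SCR$. Let $\mathcal Y=(-1,1)$, so that $\Gamma_0\subseteq D(\mathcal Y)$. If $\Gamma_n\subseteq D(\mathcal Y)$, then
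$$\Gamma_{n+1}\subseteq SCR(PR(D(\mathcal Y)))\subseteq D(PR(D(\mathcal Y)))=D(\mathcal Y).$$
So the $\Gamma_n$ stay bounded. Theorem 5.3 and Lemma 5.1(iii) then give $\rho=1$ and $d$ support points. Conversely, with $d$ support points $A$ is the identity. Then $\Gamma_1=\Gamma_0$ for all data, and $D=SCR$ has the required properties. ∎

### 5.3 The Worst Design

The *maximal projection constant* $\lambda(d)$ is the supremum, over all $d$-dimensional subspaces of real Banach spaces, of the least norm of a projection onto the subspace. We use the following formula of Chalmers and Lewicki [5], as stated in [8, Theorem 1.1]:
$$\lambda(d)=\sup\Big\{\lambda_{\max}\big((|w_i^\top w_j|)_{i,j\le N}\big)\ \Big|\ N\ge d,\ w_i\in\mathbb R^d,\ \sum_{i=1}^Nw_iw_i^\top=I\Big\}.\tag{9}$$
It is known that $\lambda(2)=4/3$ [6], and that $\lambda(3)=(1+\sqrt5)/2$, $\lambda(7)=5/2$ and $\lambda(23)=14/3$ [8, Theorem 2.4].

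**Theorem 5.5** *The supremum of $\rho(P)$ over all designs with $d$ parameters is $\lambda(d)$, and so is the supremum over designs of full support. In particular, in simple linear regression with at least three covariate values,*
$$1<\rho\le\tfrac43,$$
*and the upper bound is sharp.*

**Proof:** If $X$ is defined on a probability space $\Omega$, the integral operator on $L^2(\Omega)$ given by $|k(X(\omega),X(\omega'))|$ also has norm $\rho(P)$. Indeed, it acts like $A$ on functions of $X$ and vanishes on their orthogonal complement.

Let $P$ have finitely many support points $x_i$ with probabilities $p_i$. The vectors $w_i=\sqrt{p_i}\,\Sigma^{-1/2}x_i$ are admissible in (9), and $A$ is unitarily equivalent to the matrix $(|w_i^\top w_j|)$. Thus $\rho(P)\le\lambda(d)$.

Conversely, take vectors admissible in (9) and discard those that are zero. After a rotation, all first coordinates $w_{i1}$ are nonzero. Put $p_i=w_{i1}^2$ and $x_i=w_i/w_{i1}$. Then $\sum p_i=1$, and we obtain a design with $\Sigma=I$ and $\sqrt{p_ip_j}\,|k(x_i,x_j)|=|w_i^\top w_j|$. By the first paragraph, applied to the index set as $\Omega$, its inflation constant is the eigenvalue in (9). So the supremum over finitely supported designs is $\lambda(d)$.

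Finally, let $X_n\to X$ in $L^2(\Omega)$, all with first coordinate $1$. Then $\Sigma_n^{-1}\to\Sigma^{-1}$, and the associated operators on $L^2(\Omega)$ converge in Hilbert–Schmidt norm. Hence the inflation constants converge. Approximating $X$ by simple random vectors gives $\rho(P)\le\lambda(d)$ for every design. Adding small independent Gaussian noise to the last $d-1$ coordinates shows that full support does not lower the supremum. The strict lower bound is Lemma 5.1(iii). ∎

**Remark 5.1** *A large gap does not require an unusual design. Let $X=(1,\xi)$ with $\xi$ standard normal, and let $\tilde\xi$ be an independent copy. Then*
$$\rho\ge\langle1,A1\rangle=\mathbb E|1+\xi^\top\tilde\xi|\ge\mathbb E|\xi^\top\tilde\xi|=\sqrt{2/\pi}\;\mathbb E|\xi|.$$
*The right side is asymptotic to $\sqrt{2d/\pi}$, while $\rho\le\sqrt d$ for every design.*

## 6 A Small Illustration

Let a scalar covariate take the values $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. Then $\Sigma=\operatorname{diag}(1,\frac13)$, and $k=1+3xy$ for covariate values $x,y$. Take $l=-u$ with $u(0)=1$ and $u(\pm1)=2$.

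The kernel is the hexagon with vertices $(0,\pm2)$ and $(\pm1,\pm1)$, of area $6$. The hull is the hexagon with vertices $(\pm\frac43,0)$ and $(\pm\frac23,\pm2)$, of area $8$. Each of the three parallelograms $\Pi$ also has area $8$, in agreement with Theorem 4.2. Furthermore,
$$(Au)(0)=\tfrac23+\tfrac16\cdot2+\tfrac16\cdot2=\tfrac43,\qquad (Au)(\pm1)=\tfrac23+\tfrac16\cdot4\cdot2+\tfrac16\cdot2\cdot2=\tfrac83.$$
So $Au=\frac43u$, and this design attains the bound of Theorem 5.5. The hull is inscribed in $\frac43$ times the kernel, and every further round of prediction and estimation dilates it by exactly $\frac43$.

## 7 Concluding Remarks

For interval outcomes, the description of SCR as a hull holds for every model and every loss in the sense of Definition 1. The description of SMR as a kernel can fail only through the envelopes of the model. For linear least squares the two regions are separated by sharp bounds: a volume bound that depends only on the kernel, and a dilation bound that depends only on the design. Unless the design has exactly $d$ support points, a kernel with interior points is always strictly smaller than its hull.

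Some questions remain. Proposition 3.2 takes the kernel over all compact observation sets, and we do not know whether rectangles alone suffice. The data constructed in Theorem 4.1(ii) are in general discontinuous, and that theorem does not decide which relative boundary points $z$ of $Z(s)$ are attained. It would also be of interest to find the analogue of the inflation constant for other losses and for the set-loss region of [15].
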